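# A short proof of the $d^{1/4}$ bound for Metropolized Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gatmiry and Jiang proved that Metropolized Hamiltonian Monte Carlo (HMC) needs $\tilde O(d^{1/4})$ gradient evaluations from a warm start, when the target satisfies isoperimetry and its log-density has a bounded, Frobenius-Lipschitz Hessian. We give a short proof of their theorem. The main step is to write the leapfrog map in midpoint coordinates, where it is a reflection and its error is controlled by a Gaussian Poincaré inequality. A triangle inequality then passes from one step to a whole trajectory. The proof uses no continuous dynamics, Gaussian chaos estimates, log-determinants or conductance. It also needs a weaker step-size condition, which improves their bound for the Metropolis-adjusted Langevin algorithm (MALA) from $\tilde O(d^{3/7})$ to $\tilde O(d^{1/3})$.

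## 1 Introduction

Metropolized HMC [DKPR87, Nea11] samples from a density $\mu\propto e^{-f}$ on $\mathbb R^d$. It draws a Gaussian momentum, takes $K$ leapfrog steps of size $\eta$, and accepts the endpoint with a probability determined by the energy error. For product targets, scaling limits predict a cost of order $d^{1/4}$ [BPR+13]. Chen, Gatmiry and Jiang [CGJ23, Theorem 1] proved a mixing bound of this order without assuming product structure or log-concavity.

The hard part of their theorem is the energy error. For one step, a worst-case Taylor bound gives $\eta^3d^{3/2}$, while the theorem needs $\eta^3d^{1/2}$. The gain has to come from averaging over a stationary starting point, but the leapfrog map does not preserve stationarity. This paper shows that the time symmetry and volume preservation of the integrator resolve both difficulties with little computation.

### 1.1 Related work

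MALA is the case $K=1$. Under smoothness alone, its warm-start mixing time scales as $d^{1/2}$ [CLA+21, WSC22, CG23]. The exponent $1/3$ appears in the scaling limit for product targets [RR98], and in mixing bounds for Gaussian and nearly Gaussian targets [CLA+21, TY22].

For HMC, the overlap of proposals from nearby points was bounded in [CDWY20], and by a one-shot coupling in [BE23]; see also [Mon22, BMW26]. Our Section 4 is an infinitesimal form of that coupling, in the style of Bismut's integration by parts [Bis84].

The closest work is [CGJ23], which contains the only earlier proof of the theorem that we know. It compares the leapfrog step with the exact flow, bounds the resulting terms by eight concentration lemmas, and checks that three terms of order $\eta^4d$ cancel. An induction over good events then carries approximate stationarity along the trajectory. Later papers build on this work. Zhang, Altschuler and Chewi [ZAC26] construct the warm start it requires, and Oberdörster [Obe26] carries its energy analysis over to a kinetic Langevin sampler for strongly log-concave targets.

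Several of our ingredients are borrowed.

- Using volume preservation to reuse a one-step estimate is an idea of [CGJ23]. Bou-Rabee [Bou26] uses the unitary operator induced by a leapfrog step to compare Dirichlet forms.
- Splitting the leapfrog step into two symmetric halves is classical [HLW06], as is using reversibility to study the mean energy error [BPR+13].
- Our mixing argument goes through a weak Poincaré inequality [RW01, Atc21, ALPW22]. It is applied to HMC in [Bou26], starting from a conductance bound. We obtain it by comparing a function with a smoothed version, a device familiar from [Led94].
- Our two concentration lemmas are known [Pis86, Neg22, AC24]. We include their proofs.

### 1.2 Our contribution

We prove Theorem 1 of [CGJ23] in full, with explicit constants and a weaker hypothesis on the step size. The part we believe to be new is the acceptance argument of Section 5. Table 1 compares the two proofs.

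| Step | [CGJ23] | This paper |
|---|---|---|
| One leapfrog step | expansion around the exact flow, chaos moments, cancellation | a reflection and two uses of a Gaussian Poincaré inequality |
| $K$ leapfrog steps | induction over good events | triangle inequality |
| Proposal overlap | global inverse map, densities, log-determinants | Gaussian integration by parts |
| Mixing | $s$-conductance, Lovász–Simonovits theorem | linear recursion for the variance |
| Resulting MALA bound | $d^{3/7}$ | $d^{1/3}$ |

*Table 1. The two proofs, under the same assumptions on the target.*

Beyond basic facts about reversible chains, we quote two classical results: Cheeger's inequality (Lemma 1) and Gaussian integration by parts (7). No lemma of [CGJ23] is used.

Section 2 fixes the setting. Section 3 states the theorem and derives it from two lemmas, which are proved in Sections 4 and 5. The appendices contain three short auxiliary proofs.

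## 2 Preliminaries

### 2.1 Markov chain basics

Let $\mathcal T$ be a Markov kernel that is reversible for $\mu$ and *lazy*, meaning that it is the average of the identity and another kernel. Its Dirichlet form is
$$\mathcal E(g)=\langle g,(I-\mathcal T)g\rangle_{L^2(\mu)}=\tfrac12\iint (g(y)-g(x))^2\,\mathcal T(x,dy)\,\mu(dx).$$
On $L^2(\mu)$ we have $0\preceq\mathcal T\preceq I$, so $\mathcal T^2\preceq\mathcal T$. Therefore
$$\operatorname{Var}_\mu(\mathcal Tg)\le \operatorname{Var}_\mu(g)-\mathcal E(g).\tag{1}$$

A law $\mu_0$ is *$M$-warm* if $\mu_0\le M\mu$. The *mixing time* $\tau_{\rm mix}(\epsilon,\mu_0)$ is the least $n\ge0$ such that $d_{\rm TV}(\mu_0\mathcal T^n,\mu)\le\epsilon$.

### 2.2 HMC basics

Let $H(q,p)=f(q)+\frac12|p|^2$. Add a constant to $f$ so that $e^{-H}$ is the density of $\nu=\mu\otimes\mathcal N(0,I)$. The leapfrog map $F:(q_k,p_k)\mapsto(q_{k+1},p_{k+1})$ is given by
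$$p_{k+1/2}=p_k-\tfrac\eta2\nabla f(q_k),\qquad q_{k+1}=q_k+\eta p_{k+1/2},\qquad p_{k+1}=p_{k+1/2}-\tfrac\eta2\nabla f(q_{k+1}).$$
It is a composition of shears, so it preserves Lebesgue measure.

From $q_0$, lazy Metropolized HMC draws $p_0\sim\mathcal N(0,I)$ and moves to $q_K$ with probability $\frac12\min\{1,e^{-\Delta}\}$, where
$$\Delta=H(q_K,p_K)-H(q_0,p_0).$$
Otherwise it stays at $q_0$. This kernel $\mathcal T$ is reversible for $\mu$ [Nea11], and
$$\mathcal E(g)=\tfrac14\,\mathbb E_{\nu}\big[\min\{1,e^{-\Delta}\}\,(g(q_K)-g(q_0))^2\big].\tag{2}$$
The proposal operator is $Pg(x)=\mathbb E_p\,g(q_K(x,p))$, where $p\sim\mathcal N(0,I)$. We write $T=K\eta$.

### 2.3 Notation

The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. The operator norm is $\|\cdot\|_{\rm op}$, and $D$ denotes a Jacobian. For a random vector or matrix, $\|X\|_\ell=(\mathbb E|X|^\ell)^{1/\ell}$. The norm $\|\cdot\|_{L^\ell}$ always refers to *Lebesgue* measure on $\mathbb R^{2d}$. The matrix $\nabla^3f(x)[a]$ has entries $\sum_k\partial_{ijk}f(x)a_k$.

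### 2.4 Regularity properties of the target density

The assumption is that of [CGJ23].

**Assumption 1.** The function $f$ is three times differentiable, and for all $x,a\in\mathbb R^d$,
$$\|\nabla^2f(x)\|_{\rm op}\le L,\qquad |\nabla^3f(x)[a]|\le\gamma L^{3/2}|a|.$$
Moreover, for some $\psi>0$, every measurable partition $(S_1,S_2,S_3)$ of $\mathbb R^d$ satisfies
$$\mu(S_3)\ge\psi\operatorname{dist}(S_1,S_2)\,\mu(S_1)\mu(S_2).$$

In [CGJ23] the third-derivative bound is written $\|\nabla^3f\|_{\{1,2\}\{3\}}\le\gamma L^{3/2}$. It implies $|\nabla^2f(x)-\nabla^2f(y)|\le\gamma L^{3/2}|x-y|$.

## 3 Main results

**Theorem 1.** *Let Assumption 1 hold, let $\epsilon\in(0,1)$, and let $\mu_0$ be $M$-warm. Take*
$$\ell\ge2\Big\lceil4\log\Big(\max\Big\{1,\frac1{K\eta\psi}\Big\}\frac M\epsilon\Big)\Big\rceil,\qquad d_\ell=d+2(\ell-1),$$
*and suppose that*
$$K\eta L^{1/2}\le\frac1{4(\gamma+1)^{1/3}},\qquad K\eta^3L^{3/2}d_\ell^{1/2}\le\frac1{22(\gamma+1)\ell}.\tag{3}$$
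*Then lazy Metropolized HMC satisfies*
$$\tau_{\rm mix}(\epsilon,\mu_0)\le\frac{10^4}{K^2\eta^2\psi^2}\log\frac M\epsilon .$$
*It therefore uses $O\big(\frac1{K\eta^2\psi^2}\log\frac M\epsilon\big)$ gradient evaluations.*

Theorem 1 of [CGJ23] has the same conclusion, with an unspecified universal constant $c'$ in place of the $4$ in the bound on $\ell$. In place of the second condition in (3), it assumes
$$K^{1+1/\ell}\big(\eta^3L^{3/2}d_\ell^{1/2}+\eta^5L^{5/2}d_\ell+\eta^7L^{7/2}d_\ell^{3/2}\big)\le\frac1{c(\gamma+1)\ell^{3/2}} .$$
For $c=22$ this implies our condition, so their theorem follows with $c=22$ and $c'=4$.

**Corollary 1 (HMC and MALA).** *Let Assumption 1 hold and let $\mu_0$ be $M$-warm. For a sufficiently large universal constant $C$, set*
$$\kappa=\frac{L(\gamma+1)^{2/3}}{\psi^2},\quad \ell=\Big\lceil C\log\frac{2d(1+\kappa)M}\epsilon\Big\rceil,\quad N=\ell d_\ell^{1/2},\quad T_0=\frac1{4L^{1/2}(\gamma+1)^{1/3}}.$$

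1. *With $K=\lceil N^{1/2}\rceil$ and $\eta=T_0/K$, the gradient complexity is $O(\kappa\,\ell^{1/2}d_\ell^{1/4}\log(M/\epsilon))$.*
2. *With $K=1$ and $\eta=T_0N^{-1/3}$, it is $O(\kappa\,\ell^{2/3}d_\ell^{1/3}\log(M/\epsilon))$.*

*Proof.* The conditions (3) read $K\eta\le T_0$ and $K(\eta/T_0)^3N\le64/22$, and both choices satisfy them. In both cases $1/(K\eta\psi)\le4\kappa^{1/2}N^{1/3}$, so $\ell$ is admissible when $C$ is large. ∎

**Main proof strategy.** From now on, Assumption 1 holds with $L=1$. This loses nothing: the change of variable $q\mapsto L^{1/2}q$ replaces $(L,\gamma,\eta,\psi)$ by $(1,\gamma,\eta L^{1/2},\psi L^{-1/2})$.

We bound the variance of a function by its mean square increment along a proposal, and then discard the rare proposals with a large energy error. Isoperimetry enters only through the following classical inequality.

**Lemma 1 (Cheeger and Maz'ya; see [Mil09, Theorem 1.1]).** *Every Lipschitz function $g$ belongs to $L^2(\mu)$, and $\operatorname{Var}_\mu(g)\le16\psi^{-2}\,\mathbb E_\mu|\nabla g|^2$.*

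The usual statement gives the constant $4/\alpha^2$ when every set $S$ has boundary measure at least $\alpha\min\{\mu(S),\mu(S^c)\}$. Assumption 1 gives $\alpha=\psi/2$: take $S_1=S$ and $S_2=\{x:\operatorname{dist}(x,S)\ge t\}$, and let $t\downarrow0$.

**Lemma 2 (Proposal overlap).** *Suppose $(\gamma+1)T^3\le1/64$. For $g\in C_c^\infty(\mathbb R^d)$, the function $Pg$ is $C^1$, and for every $x$,*
$$|\nabla Pg(x)|^2\le\frac{17}{T^2}\,\mathbb E_p\big(g(q_K(x,p))-g(x)\big)^2 .$$

**Lemma 3 (Acceptance rate control).** *If $\eta\le1/4$ and $\ell\ge2$, then*
$$\mathbb P_\nu(\Delta>1)\le\big(8(\gamma+1)K\eta^3\ell\, d_\ell^{1/2}\big)^\ell .$$

Lemma 2 is proved in Section 4.2 and Lemma 3 in Section 5.4.

### 3.1 Proof of Theorem 1

We first note that $T\psi\le1$. Since $\nabla f\in L^2(\mu)$ by Lemma 6 below, integration by parts gives $\mathbb E_\mu(\partial_1f)^2=\mathbb E_\mu\partial_1^2f\le1$ and
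$$1=\mathbb E_\mu[(x_1-\mathbb E_\mu x_1)\,\partial_1f]\le\operatorname{Var}_\mu(x_1)^{1/2}\le4/\psi .$$
The claim follows because $T\le1/4$.

**A Poincaré inequality for the proposal.** Let $(q_0,p_0)\sim\nu$ and $g\in C_c^\infty$. Jensen's inequality and Lemmas 1 and 2 give
$$\operatorname{Var}_\mu(g)^{1/2}\le\|g-Pg\|_{L^2(\mu)}+\operatorname{Var}_\mu(Pg)^{1/2}\le\Big(1+\frac{4\sqrt{17}}{T\psi}\Big)\|g(q_K)-g(q_0)\|_2 .$$
Hence, with $\lambda=(T\psi/18)^2$,
$$\lambda\operatorname{Var}_\mu(g)\le\mathbb E_\nu\big(g(q_K)-g(q_0)\big)^2.\tag{4}$$
This extends to all bounded Borel $g$, because $C_c^\infty$ is dense in $L^2(\mu+\operatorname{Law}(q_K))$.

**Adding the Metropolis filter.** Since $8e<22$, Lemma 3 and (3) give $\mathbb P_\nu(\Delta>1)\le e^{-\ell}$. Let $0\le g\le M$. Restricting (2) to the event $\{\Delta\le1\}$ and using (4), we get
$$\mathcal E(g)\ge\frac1{4e}\big(\lambda\operatorname{Var}_\mu(g)-M^2e^{-\ell}\big).\tag{5}$$

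**Iteration.** Let $g_0=d\mu_0/d\mu$. By reversibility, the density after $n$ steps is $g_n=\mathcal T^ng_0$. It takes values in $[0,M]$, and $\operatorname{Var}_\mu(g_0)\le M$. Iterating (1) and (5) yields
$$4\,d_{\rm TV}(\mu_0\mathcal T^n,\mu)^2\le\operatorname{Var}_\mu(g_n)\le Me^{-\lambda n/(4e)}+\frac{M^2e^{-\ell}}\lambda.\tag{6}$$

If $M/\epsilon<4$, then $d_{\rm TV}(\mu_0,\mu)\le1-1/M\le M/4<\epsilon$, and the mixing time is zero. Otherwise $X=M/(T\psi\epsilon)\ge4$ and $e^{-\ell}\le X^{-8}$. The last term of (6) is then at most $324X^{-6}\epsilon^2\le\epsilon^2$. The preceding term is at most $\epsilon^2$ for
$$n=\Big\lceil\frac{8e}\lambda\log\frac M\epsilon\Big\rceil\le\frac{10^4}{T^2\psi^2}\log\frac M\epsilon .\qquad∎$$

## 4 Proposal overlap

A small change in the initial position has the same effect on $q_K$ as a suitable change in the initial momentum. The momentum is Gaussian, so the latter derivative can be integrated by parts.

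### 4.1 Intermediate results for the proposal overlap

Regard $q_K$ as a function of the initial point $(x,p)$. For a fixed $\zeta=(a,b)\in\mathbb R^{2d}$, write $\partial_\zeta q_K=(D_xq_K)a+(D_pq_K)b$. The next lemma is proved in Appendix A.

**Lemma 4.** *If $T\le1/4$, then $D_pq_K$ is invertible, and*
$$\|(D_pq_K)^{-1}\|_{\rm op}\le\frac2T,\qquad|\partial_\zeta q_K|\le2(|a|+T|b|),\qquad|D_p\partial_\zeta q_K|\le4\gamma T^3(|a|+T|b|).$$

We also use Gaussian integration by parts and its $L^2$ bound [Nua06, Section 1.3, Proposition 1.3.1]. Let $p\sim\mathcal N(0,I)$, let $\varphi:\mathbb R^d\to\mathbb R$ and $w:\mathbb R^d\to\mathbb R^d$ be Lipschitz, and put $\xi=p\cdot w(p)-\operatorname{div}w(p)$. Then
$$\mathbb E[w\cdot\nabla\varphi]=\mathbb E[\varphi\,\xi],\qquad\mathbb E\xi^2\le\mathbb E|w|^2+\mathbb E|Dw|^2.\tag{7}$$

### 4.2 Proof of Lemma 2

Fix $x$ and a unit vector $a$. Define $w(p)$ by $(D_pq_K)\,w=(D_xq_K)\,a$. Lemma 4 gives $|w|\le4/T$. Differentiating the defining equation in $p$ gives
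$$(D_pq_K)\,Dw=(D_p\partial_\zeta q_K)\big|_{\zeta=(a,-w(p))},\qquad\text{so}\qquad|Dw|\le\frac2T\cdot20\gamma T^3\le\frac1T .$$

Let $\varphi(p)=g(q_K(x,p))-g(x)$. Since $D_xq_K$ is bounded and continuous, $Pg$ is $C^1$ and can be differentiated under the expectation:
$$a\cdot\nabla Pg(x)=\mathbb E\big[\nabla g(q_K)\cdot(D_xq_K)a\big]=\mathbb E[w\cdot\nabla\varphi]=\mathbb E[\varphi\,\xi].$$
By (7), $\mathbb E\xi^2\le17/T^2$. The Cauchy–Schwarz inequality completes the proof. ∎

## 5 Acceptance rate

### 5.1 Notation and proof strategy

Fix $\ell\ge2$ and set $\rho=e^{-H/\ell}$. We measure the energy error through the identity
$$\mathbb E_\nu\big|e^{-\Delta/\ell}-1\big|^\ell=\|\rho\circ F^K-\rho\|_{L^\ell}^\ell.\tag{8}$$
The norm on the right is taken with respect to Lebesgue measure, which $F$ preserves exactly. It is therefore subadditive in $K$, and we only need to treat one step.

**Lemma 5 (One leapfrog step).** *If $\eta\le1/4$, then $\|\rho\circ F-\rho\|_{L^\ell}\le4(\gamma+1)\eta^3d_\ell^{1/2}$.*

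### 5.2 Intermediate concentration results

The following two facts are proved in Appendix B. The first comes from the sub-Gaussianity of the score of a smooth density [Neg22, AC24]. The second is the Maurey–Pisier form of the Gaussian Poincaré inequality [Pis86].

**Lemma 6.** *Under $\nu$, we have $\|\nabla H\|_\ell\le2d_\ell^{1/2}$. In particular, $\|\nabla f(q)\|_\ell$ and $\|p\|_\ell$ are at most $2d_\ell^{1/2}$.*

**Lemma 7.** *Let $X\sim\mathcal N(0,\Sigma)$, and let $u:\mathbb R^d\to\mathbb R^k$ be differentiable and locally Lipschitz. Then*
$$\|u(X)-u(-X)\|_\ell\le\pi\sqrt{\ell\,\|\Sigma\|_{\rm op}}\;\|Du(X)\|_\ell .$$
*If $u(X)$ is integrable, then $\|u(X)-\mathbb Eu(X)\|_\ell$ is at most half of the right-hand side.*

### 5.3 Proof of Lemma 5

**The step is a reflection.** Put $h=\eta/2\le1/8$. Define the half step $\Psi(m,v)=(q,p)$ by
$$q=m+hv,\qquad p=v-h\nabla f(q),\tag{9}$$
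and let $G=H\circ\Psi$. Describe a leapfrog step by its middle momentum $v=p_{1/2}$ and its midpoint $m=q_0+hv$. Then
$$\Psi(m,v)=(q_1,p_1),\qquad\Psi(m,-v)=(q_0,-p_0).$$
Both $\Psi$ and $(q_0,p_0)\mapsto(m,v)$ are compositions of shears, so they preserve volume. Since $H$ is even in the momentum,
$$\|\rho\circ F-\rho\|_{L^\ell}^\ell=\iint\big|e^{-G(m,v)/\ell}-e^{-G(m,-v)/\ell}\big|^\ell\,dv\,dm.\tag{10}$$

**Factoring out a Gaussian.** Fix $m$ and set
$$A=I-h^2\nabla^2f(m),\qquad u(v)=\exp\Big(\frac{\frac12v^\top Av-G(m,v)}\ell\Big).$$
We have $A\succeq\frac{63}{64}I$. Apply Lemma 7 with $\Sigma=A^{-1}$, and cancel the Gaussian normalizing constant from both sides. The inner integral in (10) is
$$\begin{aligned}\int|u(v)-u(-v)|^\ell e^{-v^\top Av/2}\,dv&\le(4\sqrt\ell)^\ell\int|\nabla u|^\ell e^{-v^\top Av/2}\,dv\\&=\Big(\frac4{\sqrt\ell}\Big)^\ell\int|\nabla_vG-Av|^\ell e^{-G}\,dv .\end{aligned}$$
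The chain rule and (9) give
$$\nabla_vG=h\nabla f(q)+(I-h^2\nabla^2f(q))\,p=v-h^2\nabla^2f(q)\,p .$$
Therefore
$$\nabla_vG-Av=h^2W,\qquad\text{where}\quad W=\nabla^2f(m)\,v-\nabla^2f(q)\,p .$$
Now integrate over $m$. Under $\Psi$, the measure $e^{-G}dm\,dv$ becomes exactly $\nu$. Since $4h^2=\eta^2$, we obtain
$$\|\rho\circ F-\rho\|_{L^\ell}\le\frac{\eta^2}{\sqrt\ell}\,\|W\|_\ell,\tag{11}$$
where $(q,p)\sim\nu$, $v=p+h\nabla f(q)$ and $m=q-hv$.

**Bounding $W$.** Condition on $q$. Then $p$ is a standard Gaussian, $D_pv=I$ and $D_pm=-hI$. By the symmetry of $\nabla^3f$,
$$D_pW=\nabla^2f(m)-\nabla^2f(q)-h\nabla^3f(m)[v],\qquad\text{so}\qquad|D_pW|\le2\gamma h|v| .$$
Gaussian integration by parts in the term $\nabla^2f(m)p$ gives
$$\mathbb E_pW=h\,\mathbb E_p\big[\nabla^2f(m)\nabla f(q)-(\nabla\operatorname{tr}\nabla^2f)(m)\big].$$
For every unit vector $a$, we have $|a\cdot\nabla\operatorname{tr}\nabla^2f|=|\operatorname{tr}\nabla^3f[a]|\le\gamma\sqrt d$. Hence
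$$|\mathbb E_pW|\le h\big(|\nabla f(q)|+\gamma\sqrt d\big).$$

Apply the second part of Lemma 7 given $q$, and then integrate over $q$. Lemma 6 gives $\|v\|_\ell\le\frac94d_\ell^{1/2}$, so
$$\begin{aligned}\|W\|_\ell&\le\|\mathbb E_pW\|_\ell+\frac\pi2\sqrt\ell\,\|D_pW\|_\ell\\&\le h\,d_\ell^{1/2}\Big(2+\gamma+\frac{9\pi}4\gamma\sqrt\ell\Big)\le8(\gamma+1)\,h\sqrt\ell\,d_\ell^{1/2}.\end{aligned}$$
The last inequality uses $\ell\ge2$. Substituting into (11) proves the lemma. ∎

### 5.4 Proof of Lemma 3

Composition with $F$ is an isometry of $L^\ell$. By the triangle inequality and Lemma 5,
$$\|\rho\circ F^K-\rho\|_{L^\ell}\le\sum_{k=0}^{K-1}\|(\rho\circ F-\rho)\circ F^k\|_{L^\ell}\le4(\gamma+1)K\eta^3d_\ell^{1/2}.$$
On the event $\{\Delta>1\}$ we have $|e^{-\Delta/\ell}-1|\ge1/(2\ell)$. The lemma follows from (8) and Markov's inequality. ∎

## References

- [AC24] J. Altschuler, S. Chewi. Shifted composition II: shift Harnack inequalities and curvature upper bounds. arXiv:2401.00071.
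- [ALPW22] C. Andrieu, A. Lee, S. Power, A. Wang. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50, 2022.
- [Atc21] Y. Atchadé. Approximate spectral gaps for Markov chain mixing times in high dimensions. *SIAM J. Math. Data Sci.* 3, 2021.
- [BE23] N. Bou-Rabee, A. Eberle. Mixing time guarantees for unadjusted Hamiltonian Monte Carlo. *Bernoulli* 29, 2023.
- [Bis84] J.-M. Bismut. *Large Deviations and the Malliavin Calculus.* Birkhäuser, 1984.
- [BMW26] N. Bou-Rabee, S. Mitra, A. Wibisono. Tail-sensitive KL and Rényi convergence of unadjusted Hamiltonian Monte Carlo via one-shot couplings. arXiv:2601.09019.
- [Bou26] N. Bou-Rabee. Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322.
- [BPR+13] A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna, A. Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli* 19, 2013.
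- [CDWY20] Y. Chen, R. Dwivedi, M. Wainwright, B. Yu. Fast mixing of Metropolized Hamiltonian Monte Carlo: benefits of multi-step gradients. *JMLR* 21, 2020.
- [CG23] Y. Chen, K. Gatmiry. A simple proof of the mixing of Metropolis-adjusted Langevin algorithm under smoothness and isoperimetry. arXiv:2304.04095.
- [CGJ23] Y. Chen, K. Gatmiry, M. Jiang. When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.
- [CLA+21] S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic, P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*, 2021.
- [DKPR87] S. Duane, A. Kennedy, B. Pendleton, D. Roweth. Hybrid Monte Carlo. *Phys. Lett. B* 195, 1987.
- [HLW06] E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration*, 2nd ed. Springer, 2006.
- [Led94] M. Ledoux. A simple analytic proof of an inequality by P. Buser. *Proc. Amer. Math. Soc.* 121, 1994.
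- [Mil09] E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.* 177, 2009.
- [Mon22] P. Monmarché. An entropic approach for Hamiltonian Monte Carlo: the idealized case. arXiv:2209.13405.
- [Nea11] R. Neal. MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*, 2011.
- [Neg22] J. Negrea. *Approximations and Scaling Limits of Markov Chains with Applications to MCMC and Approximate Inference.* PhD thesis, University of Toronto, 2022.
- [Nua06] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
- [Obe26] S. Oberdörster. High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305.
- [Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Math.* 1206, 1986.
- [RR98] G. Roberts, J. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B* 60, 1998.
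- [RW01] M. Röckner, F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185, 2001.
- [TY22] R. Tang, Y. Yang. On the computational complexity of Metropolis-adjusted Langevin algorithms for Bayesian posterior sampling. arXiv:2206.06491.
- [WSC22] K. Wu, S. Schmidler, Y. Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *JMLR* 23, 2022.
- [ZAC26] M. Zhang, J. Altschuler, S. Chewi. Algorithmic warm starts for Hamiltonian Monte Carlo. arXiv:2603.22741.

## A Additional proof for the proposal overlap

*Proof of Lemma 4.* Eliminating the momenta from the leapfrog recursion gives
$$q_k=x+k\eta p-\sum_{j<k}c_{kj}\nabla f(q_j),$$
where $c_{k0}=k\eta^2/2$ and $c_{kj}=(k-j)\eta^2$ for $j\ge1$. These weights sum to $k^2\eta^2/2\le T^2/2$.

Suppose that vectors or matrices $y_0,\dots,y_K$ satisfy $y_k=r_k-\sum_{j<k}c_{kj}\nabla^2f(q_j)y_j$. Then $|y_k-r_k|\le\frac{T^2}2\max_j|y_j|$, and so
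$$\max_k|y_k|\le2\max_k|r_k|,\qquad|y_K-r_K|\le T^2\max_k|r_k|.\tag{12}$$

First take $y_k=\partial_\zeta q_k$, for which $r_k=a+k\eta b$. This gives $|\partial_\zeta q_k|\le2(|a|+T|b|)$ for all $k\le K$. With $a=0$, it also gives $\|D_pq_k\|_{\rm op}\le2T$ and $\|D_pq_K-TI\|_{\rm op}\le T^3$. The bound on the inverse follows.

Next take $y_k=D_p\partial_\zeta q_k$, for which
$$r_k=-\sum_{j<k}c_{kj}\,\nabla^3f(q_j)[\partial_\zeta q_j]\,D_pq_j,\qquad|r_k|\le\frac{T^2}2\cdot2\gamma(|a|+T|b|)\cdot2T .$$
Then (12) gives the last bound. ∎

## B Additional proofs for the acceptance rate

*Proof of Lemma 6.* Since $\nabla^2H\preceq I$, for all $z,a\in\mathbb R^{2d}$ we have
$$a\cdot\nabla H(z)-H(z)\le\tfrac12|a|^2-H(z-a).$$
Exponentiating and integrating over $z$ gives $\mathbb E_\nu e^{a\cdot\nabla H}\le e^{|a|^2/2}$. Averaging over $a\sim\mathcal N(0,\frac12I_{2d})$ gives $\mathbb E_\nu e^{|\nabla H|^2/4}\le2^d$.

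By Markov's inequality, $|\nabla H|^2/4$ is stochastically dominated by $d+E$, where $E$ is a standard exponential variable. Since $\|E\|_r\le r$ for $r\ge1$, we get $\|\nabla H\|_\ell^2\le4(d+\ell/2)\le4d_\ell$. ∎

*Proof of Lemma 7.* A standard normal variable has $\ell$-norm at most $\sqrt\ell$. So for any fixed matrix $B$, Minkowski's inequality gives
$$\|BX\|_\ell^2\le\sum_i\|(BX)_i\|_\ell^2\le\ell\,\|\Sigma\|_{\rm op}|B|^2 .$$
Let $X'$ be an independent copy of $X$, and put $X_t=X\cos t+X'\sin t$. For each $t$, the vectors $X_t$ and $\dot X_t$ are independent copies of $X$. Conditioning on $X_t$, we get
$$\|u(X_\theta)-u(X)\|_\ell\le\int_0^\theta\|Du(X_t)\dot X_t\|_\ell\,dt\le\theta\sqrt{\ell\,\|\Sigma\|_{\rm op}}\;\|Du(X)\|_\ell .$$
The first claim is the case $\theta=\pi$. The second follows from the case $\theta=\pi/2$ and Jensen's inequality in $X'$. ∎
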